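# A short proof of the oracle property of smoothed penalized generalized empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Shi, Tian and Xiao (2019, Theorem 3) state an oracle property for smoothed penalized generalized empirical likelihood with weakly dependent data of growing dimension. We prove it from two lemmas by comparing values of the criterion. We take the slope condition on the penalty in the uniform form that their proof uses, since the theorem is false under the pointwise form. Their tuning conditions turn out to force the true parameter to be zero, so we prove a more general theorem that contains theirs. It allows nonzero coordinates under additional conditions on their identification, on the penalty and, for the normal limit, on the link function and the smoothed covariance.

*AMS 2010 subject classifications:* primary 62G20; secondary 62M10.

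*Keywords:* Generalized empirical likelihood; Oracle property; Strong mixing; Variable selection.

## 1. Introduction

Many multivariate time series models are specified through moment restrictions whose number grows with the sample size. One observes $X_1,\dots,X_n$ from a stationary sequence, and the parameter $\theta_0\in\Theta\subset\mathbb R^p$ satisfies
$$
\mathrm E\,g(X_t,\theta_0)=0 \tag{1}
$$
for a known $\mathbb R^r$-valued function $g$. For fixed $p$ and $r$, one can estimate $\theta_0$ by empirical likelihood [15] or generalized empirical likelihood (GEL) [13,16], smoothing $g$ over time to account for serial dependence [1,16].

For growing dimensions, Leng and Tang [12] studied penalized empirical likelihood with independent data, and Ando and Sueishi [2] revisited its convergence rate. Chang, Chen and Chen [3] treated dependent data by blocking. Zhang et al. [18] replaced the blocks by kernel smoothing. Their main result, Theorem 3, says that the penalized estimator finds the zero coordinates of $\theta_0$ and is asymptotically normal on the others. The papers [4–6] reach higher dimensions with a different estimator, which also penalizes the Lagrange multiplier.

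The only proof of that theorem known to us is the original one, which follows the approach of [3]. It uses nine lemmas and a proposition. It differentiates the profile criterion by the implicit function and envelope theorems, and then approximates the resulting score equation factor by factor.

We replace the score equation by a single inequality, obtained by holding the multiplier fixed, and apply it at two points. Setting the inactive coordinates of the estimator to zero gives sparsity. Moving the estimator halfway to its linear approximation gives asymptotic linearity. The external probabilistic tools are Davydov's inequality and scalar central limit theorems.

Several ingredients are known. Testing with a multiplier parallel to the sample moment, and localizing the multiplier by concavity, come from Newey and Smith [13]. Sparsity through the slope of the penalty is the argument of Fan and Li [9], and a fixed-multiplier version appears in [5]. Comparing an estimator with its linear approximation is in the spirit of Pollard [14].

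The statement in [18] needs two comments. Its slope condition must be read uniformly, as its proof reads it. Its tuning conditions also imply $\theta_0=0$ for large $n$, so its normality assertion is empty. To give the simplification real content, we first prove a theorem that allows nonzero coordinates under further conditions, which are void when $\theta_0=0$.

Section 2 fixes the setting, and Section 3 states the results. Section 4 examines the conditions, and Section 5 concludes. The proofs are in the Appendix.

## 2. Smoothed generalized empirical likelihood

The data, $g$, $\Theta$, $\theta_0$, $p$ and $r$ may depend on $n$, while the positive constants $c$ and $C$ do not. We write $\|\cdot\|$ for the Euclidean and operator norms, and order symbols for vectors and matrices refer to these norms. A sequence of symmetric matrices is *well conditioned* if its eigenvalues lie in some interval $[c,C]$.

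Let $K$ be a bounded kernel on $[-b,b]$ that is continuous in the interior. For a bandwidth $\delta_n$, put $h=\lfloor b\delta_n\rfloor\ge1$ and $\kappa(w)=K(w/\delta_n)/\delta_n$. As in [18], we assume $\sum_{|w|\le h}\kappa(w)=1$. Note that $\sum_{|w|\le h}|\kappa(w)|\le C$. Define
$$
g_t(\theta)=g(X_t,\theta),\qquad m_t(\theta)=\sum_{|w|\le h}\kappa(w)g_{t-w}(\theta).
$$
Terms with $t-w\notin\{1,\dots,n\}$ are omitted, as in [18, Lemma A.1]. A bar denotes an average over $t=1,\dots,n$. Let
$$
G=\mathrm E\,\nabla g_t(\theta_0),\qquad U=\operatorname{var}\{\sqrt h\,m_t(\theta_0)\},\qquad V=\operatorname{var}\{\sqrt n\,\bar g(\theta_0)\},\qquad \varepsilon=\sqrt{r/n},
$$
where $U$ is computed with no terms omitted.

The link function $\rho$ is concave on an open interval containing $0$ and is set to $-\infty$ outside it. It is twice continuously differentiable near $0$, with $\rho'(0)\ne0$ and $\rho''(0)<0$. The smoothed GEL criterion is $\sup_\lambda\sum_t\rho\{\lambda^\top m_t(\theta)\}$.

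Let $\alpha_X(k)$ be the supremum over $n$ of the strong mixing coefficient at lag $k$. We use the following parts of the conditions of [18].

**(A.1)** The sequence $(X_t)$ is strictly stationary, (1) holds, and $\sum_k k\,\alpha_X(k)^{1-2/\gamma}<\infty$ for some $\gamma>2$.

**(A.2)**

- (i) $\Theta$ contains a ball $N$ of fixed radius about $\theta_0$. On $N$, $g(x,\cdot)$ is continuously differentiable and $|\partial_jg_i(x,\theta)|\le T_{ij}(x)$, where $\mathrm E\,T_{ij}^2(X_t)\le C$.
- (ii) $\sup_\Theta\|g(x,\theta)\|\le\sqrt r\,B(x)$, where $\mathrm E\,B^\gamma(X_t)\le C$.
- (iii) $\mathrm E|g_i(X_t,\theta_0)|^{2\gamma}\le C$ for all $i$.
- (iv) $G^\top G$ is well conditioned, and $\sup_\Theta\|n^{-1}\sum_tg_t(\theta)g_t(\theta)^\top\|\le C$ with probability tending to one.

**(A.3)** On $N$, $g(x,\cdot)$ is twice continuously differentiable and $|\partial_j\partial_kg_i(x,\theta)|\le T_{ijk}(x)$, where $\mathrm E\,T_{ijk}^2(X_t)\le C$.

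Condition (A.2)(iv) implies $p\le r$. The growth conditions are also those of [18]. For sparsity they are
$$
r^2h^2n^{2/\gamma-1}\to0,\qquad r^2ph^2/n\to0, \tag{2}
$$
and for normality they are
$$
r^3h^2n^{2/\gamma-1}\to0,\qquad r^3ph^2/n\to0,\qquad r^3p^2/n\to0. \tag{3}
$$

## 3. Oracle property of the penalized estimator

Write $\theta=(\theta^{(1)},\theta^{(2)})$, where the first block corresponds to the $s$ nonzero coordinates of $\theta_0$. Let $G_1$ consist of the first $s$ columns of $G$. The estimator $\hat\theta$ is any minimizer over $\Theta$ of
$$
\sup_\lambda\frac1n\sum_{t=1}^n\rho\{\lambda^\top m_t(\theta)\}+\sum_{j=1}^pp_\tau(|\theta_j|). \tag{4}
$$
The slope condition on the penalty is as follows.

**(A.4)** $p_\tau(0)=0$ and $p_\tau(u)\ge c\tau\min(u,\varepsilon)$ for $u\ge0$.

For a nondecreasing penalty vanishing at zero, this follows from $p_\tau'\ge c\tau$ on $(0,\varepsilon)$, which is the bound used in [18, Section A.5]. SCAD [9] and MCP [17] satisfy it when $\tau/\varepsilon\to\infty$.

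Put $W=U^{-1}G$ and $S=(G^\top W)^{-1}W^\top VW(G^\top W)^{-1}$. Partition $S$ according to the two blocks, and let $S_p=S_{11}-S_{12}S_{22}^{-1}S_{21}$. For a unit vector $\alpha\in\mathbb R^s$, define
$$
\Pi=W(W^\top VW)^{-1}W^\top,\qquad \beta=-\Pi G_1S_p^{1/2}\alpha. \tag{5}
$$
These are the $S_p$ and $\beta_n$ of [18, Theorem 3].

The next three conditions concern the nonzero coordinates and are void when $s=0$. Let $\theta_{\min}=\min_{j\le s}|\theta_{0j}|$ and $a_n=\sum_{j\le s}p_\tau(|\theta_{0j}|)$, with $\theta_{\min}=\infty$ if $s=0$.

**(B.1)** With probability tending to one, $\|\bar g(\theta)-\bar g(\theta_0)\|\ge c\min(\|\theta^{(1)}-\theta_0^{(1)}\|,1)$ for all $\theta\in\Theta$.

**(B.2)** $\tau^2+a_n=o(\theta_{\min}^2)$ and $a_nrn^{2/\gamma}\to0$. On $[\theta_{\min}/2,\infty)$, the penalty $p_\tau$ has Lipschitz constant $o\{(ns)^{-1/2}\}$.

**(B.3)** $\|(U-c_nV)\beta\|\to0$ for some scalars $c_n$.

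**Theorem 1.** *Assume (A.1)–(A.4), (B.1), (B.2) and (2). Let $U$ be well conditioned and $\tau/(h\varepsilon)\to\infty$.*

*(i) We have $\hat\theta-\theta_0=O_p(\varepsilon)$ and $\Pr(\hat\theta^{(2)}=0)\to1$.*

*(ii) Suppose also that $s\ge1$, that (3) holds, and that $\rho''$ is Lipschitz near $0$. With $H=G_1^\top U^{-1}G_1$,*
$$
\hat\theta^{(1)}-\theta_0^{(1)}=-H^{-1}G_1^\top U^{-1}\bar g(\theta_0)+o_p(n^{-1/2}). \tag{6}
$$
*If $V$ is well conditioned as well, then for unit vectors $\alpha\in\mathbb R^s$,*
$$
\sqrt n\,\alpha^\top S_p^{-1/2}(\hat\theta^{(1)}-\theta_0^{(1)})\rightsquigarrow\mathcal N(0,1), \tag{7}
$$
*provided that either (a) the data are independent, or (b) $\sup_n\mathrm E|\beta^\top g_t(\theta_0)|^\gamma<\infty$ and (B.3) holds.*

The smoothness of $\rho''$ is also used in [18, Lemma A.7]. It holds for empirical likelihood, exponential tilting and continuous updating.

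The tuning conditions of [18] are
$$
s\tau n/(rh)=O(1),\qquad \tau/(h\varepsilon)\to\infty. \tag{8}
$$
Under them, none of (B.1)–(B.3) has to be assumed.

**Theorem 2** ([18, Theorem 3], with the slope condition in the form (A.4)). *Assume (A.1)–(A.4) and (8), and let $U$ be well conditioned.*

*(i) If (2) holds, then $\Pr(\hat\theta^{(2)}=0)\to1$.*

*(ii) If $V$ is well conditioned, then (7) holds for unit vectors $\alpha\in\mathbb R^s$, provided that either (a) the data are independent, $r^3p^2/n\to0$ and $r^3n^{2/\gamma-1}\to0$, or (b) (3) holds and $\sup_n\mathrm E|\beta^\top g_t(\theta_0)|^\gamma<\infty$.*

*In each case the hypotheses imply $s=0$ for large $n$, so that (ii) is vacuous.*

The remaining hypotheses of [18], including its identification condition and its (A.5), are not needed for Theorem 2.

## 4. Issues with the conditions

Nothing in this section is used in the proofs.

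**The slope condition.** The printed version in [18] asks only that $\liminf_{\tau\to0}\liminf_{u\to0+}p_\tau'(u)/\tau>0$. This is not sufficient. Take independent $X_t\sim\mathcal N(0,I_r)$, $g(x,\theta)=x-\theta$, the unit ball as $\Theta$, and equal weights $\kappa$. Let
$$
p=r=h=\lfloor\log n\rfloor,\qquad \tau=n^{-1/4},\qquad p_\tau(u)=\tau\min(u,e^{-1/\tau}).
$$
All the printed hypotheses hold. In the notation of the Appendix, $Q$ vanishes at the root of $\bar m$, so the penalized criterion there is $O(r\tau e^{-1/\tau})=o(n^{-3/2})$. Since $\sqrt n\|\bar m(0)\|\to\infty$ in probability, inequality (15) with $u=1/n$ gives $Q(0)\ge n^{-3/2}$ with probability tending to one. Hence $\Pr(\hat\theta=0)\to0$, contrary to the sparsity assertion.

**Condition (B.1).** The proof of Theorem 1 in [18] uses the inequality $\|\bar g(\theta)-\bar g(\theta_0)\|\ge c\|\theta-\theta_0\|$ near $\theta_0$. Together with the identification and uniform convergence used there, this gives (B.1). We state it as an assumption because a well-conditioned Jacobian does not prevent a vector-valued map from returning close to its initial value.

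Under (3), the condition only excludes remote minimizers. It can be dropped if (4) is minimized over a ball about $\theta_0$ whose radius $\varrho$ satisfies $\varepsilon\ll\varrho\ll1/(p\sqrt r)$. On such a ball Lemma A.1(c) gives $\nabla\bar m=G+o_p(1)$, which yields the lower bound needed in Step 1 of the proof.

**Condition (B.2).** Similar conditions appear in [6,10]. In [18], Condition (A.5) and the first half of (8) serve to give $a_n=O(h\varepsilon^2)$, which is more than (B.2) asks of $a_n$. The Lipschitz bound removes the penalty bias and is stronger than the derivative condition of [18]. For SCAD and MCP, (B.2) holds when $\sqrt s\,\tau=o(\theta_{\min})$ and $s\tau^2rn^{2/\gamma}\to0$.

**Condition (B.3).** This is automatic if $h\to\infty$ and $\sup_n\mathrm E|\beta^\top g_t(\theta_0)|^{\gamma'}<\infty$ for some $\gamma'>\gamma$. To see this, let $\Gamma_k$ be the autocovariances of $g_t(\theta_0)$ and put $c_n=h\sum_w\kappa(w)^2$. With $\kappa(w)=0$ for $|w|>h$,
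$$
U-c_nV=\sum_k\Big\{h\sum_w\kappa(w)\kappa(w+k)-c_n(1-|k|/n)_+\Big\}\Gamma_k .
$$
The coefficients are bounded and tend to zero for each fixed $k$. Condition (A.2)(iv) and the variance bound in the proof of Lemma A.1(b) give $\|\Gamma_0\|\le C$. Davydov's inequality then gives $\|\Gamma_k\beta\|\le C\alpha_X(|k|)^{1/2-1/\gamma'}$. This is summable because $\alpha_X(k)^{1/2-1/\gamma}\le C/k$, so dominated convergence applies.

**An example with $s\ge1$.** Let $X_t=\theta_0+Z_t+Z_{t-1}/2$ with independent $Z_t\sim\mathcal N(0,I_r)$, and let $g(x,\theta)=x-\theta$. Take the unit ball about $\theta_0$ as $\Theta$, equal weights, $p=r=h=\lfloor n^{1/10}\rfloor$, $\gamma=10$, and the SCAD penalty with $\tau=n^{-1/4}$. If $\theta_{\min}\ge1$, all the conditions of Theorem 1 hold for empirical likelihood and any $1\le s\le p$.

## 5. Conclusion

One comparison inequality yields both halves of the oracle property. It proves Theorem 3 of [18] once the slope condition is read uniformly. Under the additional conditions of Theorem 1, it also covers nonzero parameters, which the tuning conditions of [18] exclude. The case $p>r$ is ruled out by (A.2)(iv), both here and in [18].

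## Appendix

Throughout, (A.1)–(A.3) and (2) hold and $U$ is well conditioned. In particular, $p\le r$ and $rh=o(\sqrt n)$. Statements about random quantities are understood to hold with probability tending to one.

Replace $\rho(v)$ by $c_0\{\rho(c_1v)-\rho(0)\}$ and $p_\tau$ by $c_0p_\tau$, where $c_0=-\rho''(0)/\rho'(0)^2$ and $c_1=-\rho'(0)/\rho''(0)$. This changes neither the estimator nor the conditions. Now $\rho(0)=0$, $\rho'(0)=1$ and $\rho''(0)=-1$, so for $v$ near $0$,
$$
v-v^2\le\rho(v)\le v-v^2/4,\qquad|\rho'(v)-1|\le2|v|. \tag{9}
$$
Define
$$
L(\theta,\mu)=\frac1{nh}\sum_{t=1}^n\rho\{h\mu^\top m_t(\theta)\},\qquad Q(\theta)=\sup_\mu L(\theta,\mu)\ge0 .
$$
Then $\hat\theta$ minimizes $Q+P_1+P_2$, where $P_1$ and $P_2$ are the sums of $p_\tau(|\theta_j|)/h$ over $j\le s$ and $j>s$, respectively. Let $M(\theta)$ be the $r\times n$ matrix with columns $\sqrt{h/n}\,m_t(\theta)$.

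Set $\alpha_X(0)=1$ and $\bar\alpha(k)=\alpha_X(k)^{1-2/\gamma}$. By monotonicity and (A.1), $\bar\alpha(k)\le C/k^2$. We use two standard results on mixing.

*Davydov's inequality* [7]. If $\xi$ depends on $(X_t)_{t\le0}$, $\eta$ depends on $(X_t)_{t\ge k}$, and $1/q+1/q'<1$, then
$$
|\operatorname{cov}(\xi,\eta)|\le C\alpha_X(k)^{1-1/q-1/q'}\|\xi\|_{L^q}\|\eta\|_{L^{q'}} .
$$
For $q=q'=\gamma$ and random vectors, the same bound holds for $\sum_i\operatorname{cov}(\xi_i,\eta_i)$, with a constant independent of the dimension; compare [8]. To see this, apply the scalar inequality to $z^\top\xi$ and $z^\top\eta$, and average over a standard normal vector $z$.

*Central limit theorem* [11]. Let $(x_{n,t})$ be a centered real array whose rows have mixing coefficients at most $\alpha_X(k)$. If $\sup_{n,t}\mathrm E|x_{n,t}|^\gamma<\infty$, $\sum_k\bar\alpha(k)<\infty$ and $\operatorname{var}(n^{-1/2}\sum_tx_{n,t})\to1$, then $n^{-1/2}\sum_tx_{n,t}\rightsquigarrow\mathcal N(0,1)$.

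### A.1. Preliminary lemmas

**Lemma A.1.** *The following bounds hold uniformly, over $\Theta$ in (a) and over $N$ in (b) and (c).*

*(a) $\max_t\|m_t(\theta)\|=O_p(\sqrt r\,n^{1/\gamma})$, $\|M(\theta)\|^2=O_p(h)$, $\bar m(\theta)=\bar g(\theta)+o_p(n^{-1/2})$, and $\bar g(\theta_0)=O_p(\varepsilon)$.*

*(b) $\|M(\theta^*)-M(\theta)\|\le O_p(\sqrt{hrp})\|\theta^*-\theta\|$, and $M(\theta_0)M(\theta_0)^\top=U+O_p(rh/\sqrt n)$.*

*(c) $\nabla\bar m(\theta_0)=G+O_p(\sqrt{rp}\,n^{-1/3})$, and $\max_j\|\partial_j\bar m(\theta)-\partial_j\bar m(\theta_0)\|\le O_p(\sqrt{rp})\|\theta-\theta_0\|$.*

**Proof.** Since $\sum|\kappa(w)|\le C$, smoothing increases a maximum, a sum of norms or a sum of squares over $t$ by at most a constant factor.

(a) The first bound follows from $\mathrm E\max_tB^\gamma(X_t)\le Cn$, and the second from (A.2)(iv). The difference $\bar m-\bar g$ involves only $2h$ observations, with weights $O(1/n)$, so it is $O_p(h\sqrt r/n)=o_p(n^{-1/2})$. By Davydov's inequality, each coordinate of $\bar g(\theta_0)$ has variance at most $C/n$.

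(b) The first bound follows from (A.2)(i) on passing to the Frobenius norm.

For the second, restore the omitted boundary terms of $m_t(\theta_0)$. This alters $2h$ columns of $M$, and so changes $MM^\top$ by $O_p(rh^2/n)=o_p(rh/\sqrt n)$. Writing $g_t=g_t(\theta_0)$, we then have
$$
MM^\top=h\sum_{w,w'}\kappa(w)\kappa(w')\,\frac1n\sum_tg_{t-w}g_{t-w'}^\top,\qquad \mathrm E\,MM^\top=U .
$$
It therefore suffices to show that the average of $y_t=g_{t,i}\,g_{t+\ell,j}$ has variance at most $C/n$, uniformly in $i$, $j$ and $\ell\ge0$.

For $k\ge\ell$, Davydov's inequality gives $|\operatorname{cov}(y_0,y_k)|\le C\bar\alpha(k-\ell)$. For $0\le k<\ell$, use $\mathrm E\,g_{0,i}=0$ and the exponents $2\gamma$ and $2\gamma/3$ to get
$$
|\operatorname{cov}(y_0,y_k)|=\big|\operatorname{cov}\{g_{0,i},\;g_{\ell,j}(y_k-\mathrm Ey_k)\}\big|\le C\bar\alpha(k).
$$
Summing over $k$ gives the variance bound.

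(c) Let $Y_t$ be a vector function of $X_t$ with $\mathrm E\|Y_t\|^2\le1$. Then $\bar Y-\mathrm EY_t=O_p(n^{-1/3})$. Indeed, the part of $Y_t$ on which $\|Y_t\|>n^{1/3}$ has mean norm at most $n^{-1/3}$. The remaining part has lag-$k$ covariance of trace at most $C\min(1,n^{2/3}/k^2)$, so its average has total variance $O(n^{-2/3})$.

Apply this, after scaling, to $\nabla g_t(\theta_0)$. The boundary terms contribute only $O_p(h\sqrt{rp}/n)$, so the first bound follows. Apply it also to the vector with coordinates $Y_{t,j}=\{\sum_{i,k}T_{ijk}^2(X_t)\}^{1/2}$. This gives
$$
\max_j\bar Y_j\le C\sqrt{rp}+O_p(p\sqrt r\,n^{-1/3})=O_p(\sqrt{rp}).
$$
Finally, $\|\partial_j\bar m(\theta)-\partial_j\bar m(\theta_0)\|\le C\bar Y_j\|\theta-\theta_0\|$ by (A.3). □

We now insert the growth conditions. Put $\omega=1$ when proving part (i) of Theorem 1, and $\omega=r^{-1/2}$ under the hypotheses of part (ii). In both cases $rhn^{1/\gamma-1/2}$ and $rh\sqrt{p/n}$ are $o(\omega)$. Parts (a) and (b) therefore give
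$$
h\varepsilon\max_t\|m_t(\theta)\|=o_p(\omega),\qquad \varepsilon\|M(\theta^*)-M(\theta)\|\le o_p(\omega)\|\theta^*-\theta\|, \tag{10}
$$
$$
M(\theta)M(\theta)^\top=U+o_p(\omega)\quad\text{if }\theta-\theta_0=O_p(\sqrt h\,\varepsilon). \tag{11}
$$
For $\theta$ and $\theta^*$ within $O_p(\varepsilon)$ of $\theta_0$, integrating (c) along the segment between them gives
$$
\|\bar m(\theta^*)-\bar m(\theta)-G(\theta^*-\theta)\|\le O_p(\sqrt{rp})\big(n^{-1/3}\|\theta^*-\theta\|+\varepsilon\|\theta^*-\theta\|_1\big). \tag{12}
$$
Under (2), the right side is $o_p(1)\|\theta^*-\theta\|_1$, because $\sqrt{rp}\le(r^2p)^{1/3}$. Under (3), it is $o_p(r^{-1/2})\|\theta^*-\theta\|$, because $r\sqrt p\le(r^3p^2)^{1/3}$ and $\|\cdot\|_1\le\sqrt p\,\|\cdot\|$.

**Lemma A.2.** *Let $\theta$ and $\theta^*$ be random points within $O_p(\varepsilon)$ of $\theta_0$, with $\bar m(\theta^*)=O_p(\varepsilon)$. Then $Q(\theta^*)=O_p(\varepsilon^2)$, and there is a vector $\mu=U^{-1}\bar m(\theta^*)+o_p(\omega\varepsilon)$ such that*
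$$
Q(\theta^*)-Q(\theta)\le\mu^\top\{\bar m(\theta^*)-\bar m(\theta)\}+o_p(\omega\varepsilon)\|\theta^*-\theta\|. \tag{13}
$$

**Proof.** Write $M=M(\theta)$ and $M_*=M(\theta^*)$. For $\mu$ in a ball of radius $O_p(\varepsilon)$ about the origin, (10) shows that all arguments of $\rho$ are uniformly $o_p(\omega)$. On such a ball, (9) and (11) give
$$
L(\theta^*,\mu)\le\|\mu\|\,\|\bar m(\theta^*)\|-c\|\mu\|^2 .
$$
The right side is negative on the sphere of radius $\varepsilon+\|\bar m(\theta^*)\|/c$. The concave function $L(\theta^*,\cdot)$ vanishes at the origin, so it has a global maximizer $\mu$ inside that sphere. Hence $\mu=O_p(\varepsilon)$ and $Q(\theta^*)=O_p(\varepsilon^2)$.

Put $v_t^*=h\mu^\top m_t(\theta^*)$ and $v_t=h\mu^\top m_t(\theta)$. Uniformly in $t$, we have $\rho'(v_t^*)=1-\{1+o_p(\omega)\}v_t^*$. When $\omega=r^{-1/2}$, this uses the Lipschitz condition on $\rho''$. The equation $\nabla_\mu L(\theta^*,\mu)=0$ thus reads
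$$
\bar m(\theta^*)=M_*\{I+o_p(\omega)\}M_*^\top\mu=U\mu+o_p(\omega\varepsilon),
$$
which is the stated formula for $\mu$.

Now use the same multiplier at $\theta$:
$$
Q(\theta^*)-Q(\theta)\le L(\theta^*,\mu)-L(\theta,\mu).
$$
By (9), $\rho(v_t^*)-\rho(v_t)\le v_t^*-v_t+2(|v_t^*|+|v_t|)|v_t^*-v_t|$. Summing and applying the Cauchy–Schwarz inequality bounds the right side of the last display by
$$
\mu^\top\{\bar m(\theta^*)-\bar m(\theta)\}+2\|\mu\|^2(\|M_*\|+\|M\|)\|M_*-M\| .
$$
By (10) and (11), the last term is $o_p(\omega\varepsilon)\|\theta^*-\theta\|$. □

### A.2. Proof of Theorem 1

**Step 1: the rate.** Let $R=\|\bar m(\hat\theta)\|$ and $D=\|\hat\theta^{(1)}-\theta_0^{(1)}\|$. By (B.1) and Lemma A.1(a), $c\min(D,1)\le R+O_p(\varepsilon)$. Lemma A.2 gives $Q(\theta_0)=O_p(\varepsilon^2)$, so the minimality of $\hat\theta$ yields
$$
Q(\hat\theta)+P_2(\hat\theta)\le O_p(\varepsilon^2)+P_1(\theta_0)-P_1(\hat\theta). \tag{14}
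$$
Let $u>0$ satisfy $uh\sqrt r\,n^{1/\gamma}\to0$. Take $\mu$ of length $u$ in the direction of $\bar m(\theta)$. Then (9) and Lemma A.1(a) give
$$
\|\bar m(\theta)\|\le Q(\theta)/u+u\|M(\theta)\|^2\qquad\text{for all }\theta\in\Theta. \tag{15}
$$
We apply this at $\hat\theta$ with three values of $u$, each admissible by (2) and (B.2).

First let $\sigma^2=a_n+h\varepsilon^2$, so that $\sigma=o\{\min(1,\theta_{\min})\}$. By (14), $Q(\hat\theta)=O_p(\sigma^2/h)$. Taking $u=\sigma/h$ gives $R=O_p(\sigma)$, and hence $D=O_p(\sigma)$. Thus $\hat\theta$ lies in the region $\|\theta^{(1)}-\theta_0^{(1)}\|\le\theta_{\min}/2$, where $P_1$ has Lipschitz constant $o(n^{-1/2}/h)$ by (B.2). Consequently, the right side of (14) is at most $O_p(\varepsilon^2)+o(\varepsilon/h)R$.

Next take $u=\varepsilon/\sqrt h$. This gives $R\le O_p(\sqrt h\,\varepsilon)+o(1)R$. Hence $R$ and $D$ are $O_p(\sqrt h\,\varepsilon)$, and $Q(\hat\theta)+P_2(\hat\theta)=O_p(\varepsilon^2)$. On the other hand, (A.4) implies
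$$
P_2(\hat\theta)\ge c(\tau/h)\min(\|\hat\theta^{(2)}\|_1,\varepsilon). \tag{16}
$$
Since $\tau/(h\varepsilon)\to\infty$, it follows that $\|\hat\theta^{(2)}\|_1=o_p(\varepsilon)$.

Now (11) applies at $\hat\theta$ and gives $\|M(\hat\theta)\|=O_p(1)$. Taking $u=\varepsilon$, we obtain $R=O_p(\varepsilon)$, and therefore $\hat\theta-\theta_0=O_p(\varepsilon)$.

**Step 2: sparsity.** Take $\theta^*=(\hat\theta^{(1)},0)$. By (12), $\|\bar m(\theta^*)-\bar m(\hat\theta)\|\le O_p(1)\|\hat\theta^{(2)}\|_1$. In particular $\bar m(\theta^*)=O_p(\varepsilon)$, so Lemma A.2 applies. By (16), minimality and (13),
$$
c(\tau/h)\|\hat\theta^{(2)}\|_1\le P_2(\hat\theta)\le Q(\theta^*)-Q(\hat\theta)\le O_p(\varepsilon)\|\hat\theta^{(2)}\|_1 .
$$
Since $\tau/(h\varepsilon)\to\infty$, this forces $\hat\theta^{(2)}=0$ and proves (i).

**Step 3: the linear expansion.** Now $\omega\varepsilon=n^{-1/2}$. The matrix $H$ is well conditioned, being a principal submatrix of $G^\top U^{-1}G$. Put
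$$
d=\hat\theta^{(1)}-\theta_0^{(1)}+H^{-1}G_1^\top U^{-1}\bar g(\theta_0)=O_p(\varepsilon),\qquad\theta^*=(\hat\theta^{(1)}-d/2,\,0).
$$
By (12) and Lemma A.1(a),
$$
\begin{aligned}
\bar m(\theta^*)&=\bar g(\theta_0)+G_1(\hat\theta^{(1)}-\theta_0^{(1)}-d/2)+o_p(n^{-1/2}),\\
\bar m(\theta^*)-\bar m(\hat\theta)&=-G_1d/2+o_p(r^{-1/2})\|d\| .
\end{aligned}
$$
The first line shows that Lemma A.2 applies, with $\mu=O_p(\varepsilon)$ and $G_1^\top\mu=Hd/2+o_p(n^{-1/2})$. Both $\hat\theta$ and $\theta^*$ lie in the Lipschitz region of Step 1, and $P_2$ vanishes at both. Minimality and (13) therefore give
$$
0\le(Q+P_1)(\theta^*)-(Q+P_1)(\hat\theta)\le-\tfrac14d^\top Hd+o_p(n^{-1/2})\|d\| .
$$
Hence $d=o_p(n^{-1/2})$, which is (6).

**Step 4: the normal limit.** Since $S^{-1}=G^\top\Pi G$, block inversion gives $S_p^{-1}=G_1^\top\Pi G_1$, which is bounded. Put $z=S_p^{1/2}\alpha$. From (5),
$$
G_1^\top\beta=-S_p^{-1/2}\alpha,\qquad\beta^\top V\beta=1,\qquad W^\top V\beta=-W^\top G_1z .
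$$
Let $J=U^{-1}G_1H^{-1}G_1^\top$, a bounded projection onto the range of $U^{-1}G_1$. By (6) and the first identity, the statistic in (7) equals $\sqrt n\,(J\beta)^\top\bar g(\theta_0)+o_p(1)$.

Condition (B.3) holds in case (a) as well, because $U$ is then a multiple of $V$. Together with the third identity, it gives
$$
W^\top U(\beta+c_nU^{-1}G_1z)=W^\top(U-c_nV)\beta=o(1).
$$
The vector $\beta+c_nU^{-1}G_1z$ lies in the range of the bounded matrix $W$, and $W^\top UW$ is well conditioned, so this vector is $o(1)$. Applying $J-I$ to it yields $J\beta-\beta=o(1)$. Since $V$ is bounded, the statistic in (7) equals
$$
\sqrt n\,\beta^\top\bar g(\theta_0)+o_p(1),
$$
and the leading term has variance one.

In case (b), the central limit theorem stated above applies. In case (a), Lyapunov's theorem applies, because $\|\beta\|\le C$ and $n^{-1}\mathrm E|\beta^\top g_t(\theta_0)|^4\le Cr^2/n\to0$. □

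### A.3. Proof of Theorem 2

Each set of growth conditions in the theorem implies $\varepsilon\to0$. By (8),
$$
s=\frac{s\tau n}{rh}\cdot\frac{h\varepsilon}{\tau}\cdot\varepsilon\to0 .
$$
Thus $s=0$ for large $n$. Conditions (B.1) and (B.2) are then void, and (i) follows from Theorem 1(i). Part (ii) holds because $\mathbb R^0$ contains no unit vector. □

## References

[1] S. Anatolyev, GMM, GEL, serial correlation, and asymptotic bias, Econometrica 73 (2005) 983–1002.

[2] T. Ando, N. Sueishi, On the convergence rate of the SCAD-penalized empirical likelihood estimator, Econometrics 7 (2019) 15.

[3] J. Chang, S.X. Chen, X. Chen, High dimensional generalized empirical likelihood for moment restrictions with dependent data, J. Econometrics 185 (2015) 283–304.

[4] J. Chang, Q. Hu, Z. Shi, J. Zhang, Empirical likelihood approach for high-dimensional moment restrictions with dependent data, arXiv:2502.18970, 2025.

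[5] J. Chang, Z. Shi, J. Zhang, Culling the herd of moments with penalized empirical likelihood, arXiv:2108.03382, 2021.

[6] J. Chang, C.Y. Tang, T.T. Wu, A new scope of penalized empirical likelihood with high-dimensional estimating equations, Ann. Statist. 46 (2018) 3185–3216.

[7] Yu.A. Davydov, Convergence of distributions generated by stationary stochastic processes, Theory Probab. Appl. 13 (1968) 691–696.

[8] H. Dehling, W. Philipp, Almost sure invariance principles for weakly dependent vector-valued random variables, Ann. Probab. 10 (1982) 689–701.

[9] J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, J. Amer. Statist. Assoc. 96 (2001) 1348–1360.

[10] J. Fan, H. Peng, Nonconcave penalized likelihood with a diverging number of parameters, Ann. Statist. 32 (2004) 928–961.

[11] C. Francq, J.-M. Zakoïan, A central limit theorem for mixing triangular arrays of variables whose dependence is allowed to grow with the sample size, Econometric Theory 21 (2005) 1165–1171.

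[12] C. Leng, C.Y. Tang, Penalized empirical likelihood and growing dimensional general estimating equations, Biometrika 99 (2012) 703–716.

[13] W.K. Newey, R.J. Smith, Higher order properties of GMM and generalized empirical likelihood estimators, Econometrica 72 (2004) 219–255.

[14] D. Pollard, New ways to prove central limit theorems, Econometric Theory 1 (1985) 295–313.

[15] J. Qin, J.F. Lawless, Empirical likelihood and general estimating equations, Ann. Statist. 22 (1994) 300–325.

[16] R.J. Smith, Alternative semi-parametric likelihood approaches to generalised method of moments estimation, Economic J. 107 (1997) 503–519.

[17] C.H. Zhang, Nearly unbiased variable selection under minimax concave penalty, Ann. Statist. 38 (2010) 894–942.

[18] J. Zhang, H. Shi, L. Tian, F. Xiao, Penalized generalized empirical likelihood in high-dimensional weakly dependent data, J. Multivariate Anal. 171 (2019) 270–283.
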